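# The Polynomial-Time Limits of Dynamics Adapted Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DYNAIL (Liu et al., 2023) imitates a source-domain expert by optimizing in a target domain, under a budget $\varepsilon$ on the KL discrepancy between the two dynamics. Its excess imitation loss in the source domain is $O(H\sqrt\varepsilon)$, where $H$ is the effective horizon. We determine how far any efficient algorithm can improve this bound. We consider finite MDPs with known dynamics, the KL loss with logits clipped at a constant, $H\ge7$ and $H\varepsilon\le1$. The learner must respect the budget, and its policy may use $m$ memory states, a clock and a random seed. If $\mathrm P\ne\mathrm{NP}$, the smallest excess over the best stationary policy within the budget that can be guaranteed in polynomial time is

$$\Theta\Big(\sqrt{H\varepsilon}\,\min\{1,H/m^2\}+H\varepsilon\,\min\{1,H/m\}\Big).$$

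Thus DYNAIL is rate-optimal among efficient algorithms until the memory exceeds order $\sqrt H$ states, although the policy it competes with has no memory. If the budget may be exceeded by a fixed factor of at least 16, the optimal excess is $\Theta(H\varepsilon)$ for $2\le m\le H$.

## 1 Introduction

Demonstrations are often recorded in one environment and used in another. Liu et al. (2023) handle this by restricting adversarial imitation to policies along which the two dynamics nearly agree. Their Theorem 4.1 compares the learned policy with the target-optimal policy $\pi^*$, running both in the source domain. The error is $O(H\sqrt{\varepsilon})$, where $\varepsilon$ is the dynamics discrepancy along $\pi^*$ alone.

This guarantee has two parts: the output stays within the discrepancy budget, and it imitates well in the source. Without the first part, copying the expert would be perfect. With both, and with known dynamics, exhaustive search still has no excess loss. The error arises because DYNAIL replaces the source loss by the target loss, which makes the problem convex.

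We ask whether another efficient method could do better. In particular, a learner with memory could track the likelihood ratio between the domains and act on it. We find the exact order of the improvement that is possible.

### 1.1 Main contributions

The results concern the setting of Section 2, and the lower bounds assume $\mathrm P\ne\mathrm{NP}$.

- (**Lower bounds**) For every fixed horizon, budget and memory size, no polynomial-time algorithm beats the rate in the abstract (Theorem 4.1). The lower bound $H\varepsilon\min\{1,H/m\}$ survives any constant-factor violation of the budget (Theorem 4.2). For long enough horizons, the $\sqrt{H\varepsilon}$ barrier also holds without clipping (Proposition 4.3).
- (**Algorithms**) A pruned value iteration matches both terms of the rate. With a 16-fold budget, two memory states replace DYNAIL's square root by a linear dependence on $\varepsilon$.
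- (**Hard instances**) We build MDPs in which a memoryless policy can store the whole history in the environment's state, but doing so requires solving Label Cover. This reduces the question to two finite-memory testing problems, for which we prove the required lower bounds.

### 1.2 Related work

**Imitation and RL under dynamics shift.** The discrepancy constraint, and its analysis by the chain rule and Pinsker's inequality, come from Eysenbach et al. (2021). That argument already improves $H\sqrt\varepsilon$ to $\sqrt{H\varepsilon}$, and we claim no novelty for this step. Viano et al. (2021) and Schlaginhaufen & Kamgarpour (2024) bound the loss of inverse RL under mismatched dynamics. They do not give computational lower bounds.

**Planning in several models.** The closest hardness results are those of Raskin & Sankur (2014). For two environments they prove NP-hardness of exact reachability thresholds and of a gap problem whose gap is part of the input. They also show that finite memory suffices for approximation. Steimle et al. (2021) prove NP-hardness for multi-model MDPs, and Lusena et al. (2001) prove inapproximability for general POMDPs. Bovy et al. (2026) study the exact complexity of finding finite-state controllers, and Kutay et al. (2026) bound the loss from limited memory. Our bounds hold for two models at a prescribed small distance, allow the learner more memory than its comparator, and are tight in all parameters.

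**Techniques.** Our first testing problem is a Gaussian relative of the coin problem, for which polynomial width is known to be necessary (Braverman et al., 2020; 2021). We need the exact order of the lost advantage. The reduction uses product encodings in the style of Feige (1998). The algorithms combine no-regret imitation (Syed & Schapire, 2007), point-based value iteration (Pineau et al., 2003) and tangent approximation of convex functions (Rote, 1992).

## 2 Background and Problem Setting

### 2.1 Source and target domains

An instance consists of finite state and action sets, an initial law $d_0$, target dynamics $M$, source dynamics $M'$, and the source occupancy $\rho_{\exp}$ of a stationary expert. All are given explicitly as rational numbers. We write $\rho^M_\pi$ for the normalized discounted state-action occupancy, $H=1/(1-\gamma)$, and $\mathbb D$ for KL divergence. We keep the support condition of Liu et al. (2023).

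**Assumption 1.** *Each $M(\cdot|s,a)$ is absolutely continuous with respect to $M'(\cdot|s,a)$.*

Define

$$k(s,a)=\mathbb D\big(M(\cdot|s,a)\,\|\,M'(\cdot|s,a)\big),\qquad \mathcal E(\pi)=\mathbb E_{\rho^M_\pi}[k],\qquad \kappa=H\varepsilon .$$

Let $\Pi_\varepsilon$ be the set of stationary policies with $\mathcal E(\pi)\le\varepsilon$. Throughout, $H\ge7$, $0<\kappa\le1$ and the parameters are rational. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 2.2 The clipped imitation loss

The analysis of DYNAIL clips the discriminator's logits to $[-C,C]$ to make the loss Lipschitz. We take $C\ge1$ and formalize this by restricting the variational formula for KL:

$$\mathbb D_C(\rho\|\nu)=\max_{\|g\|_\infty\le C}\big\{\mathbb E_\rho[g]-\mathbb E_\nu[e^g-1]\big\},\qquad L(\pi)=\mathbb D_C(\rho^{M'}_\pi\|\rho_{\exp}).$$

The maximizer is the clipped log-ratio, so $\mathbb D_C=\mathbb D$ when no clipping occurs. As a function of $\rho$, the loss is convex, $C$-Lipschitz in $\ell_1$, and lies in $[0,2C]$. DYNAIL with ideal classifiers solves

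$$\min_{\pi\in\Pi_\varepsilon}\mathbb D_C(\rho^M_\pi\|\rho_{\exp}). \tag{1}$$

### 2.3 Efficient learners

A deterministic *$m$-memory policy* keeps a variable $\omega_t\in[m]$, initialized from $s_0$. It chooses $a_t$ from $(t,s_t,\omega_t)$ and $\omega_{t+1}$ from $(t,\omega_t,s_t,a_t,s_{t+1})$. A general $m$-memory policy is a mixture of these, sampled before the episode. This includes all randomized $m$-state controllers. Algorithms output their policies as explicit tables.

**Definition 2.1.** *Fix $\gamma,\varepsilon,C,m$ and a violation factor $\Xi\ge1$. An algorithm has error $\Delta$ if, given an instance with $\Pi_\varepsilon\neq\emptyset$ and a tolerance $\zeta>0$, it runs in time polynomial in the instance size and $1/\zeta$ and returns an $m$-memory policy with*

$$\mathcal E(\hat\pi)\le\Xi\varepsilon+\zeta,\qquad L(\hat\pi)\le L(\pi^*)+\Delta\quad\text{for all }\pi^*\in\Pi_\varepsilon .$$

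*Let $\Delta_\Xi(m)$ be the infimum of the achievable errors.*

## 3 Our Algorithms

For a cost $c(s,a)\in[0,1]$ and $\lambda\ge0$, put

$$J(\pi)=\mathbb E_{\rho^{M'}_\pi}[c]+\lambda\mathcal E(\pi).$$

**Algorithm 1.** Run projected online gradient ascent (Zinkevich, 2003) over $(g,\lambda)\in[-C,C]^{\mathcal S\times\mathcal A}\times[0,\Lambda]$ on

$$\mathcal L(\pi;g,\lambda)=\mathbb E_{\rho^{M'}_\pi}[g]-\mathbb E_{\rho_{\exp}}[e^g-1]+2C\lambda\big(\mathcal E(\pi)-\Xi\varepsilon\big).$$

In each round, obtain $\pi$ from one of the two planners below with $c=(g+C)/(2C)$. Return the uniform mixture of these policies.

Both planners stop at a time $T_0$ for which $\gamma^{T_0}(1+\lambda\max k)$ is negligible. We write $Mf$ and $M'f$ for next-state expectations at $(s,a)$. Let $W^\circ_t(s)$ be the least target cost-to-go for the stage cost $(1-\gamma)\lambda k$, with $W^\circ_{T_0}=0$.

**Pruned planner ($\Xi=1$).** For each $(t,s)$, keep a list $\Gamma_t(s)$ of pairs $(U,W)$, starting from $\Gamma_{T_0}(s)=\{(0,0)\}$. A candidate at $(t,s)$ selects an action and a pair $(U',W')(s')\in\Gamma_{t+1}(s')$ for every $s'$. Its value is

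$$U=(1-\gamma)c+\gamma M'U',\qquad W=(1-\gamma)\lambda k+\gamma MW'.$$

Keep at most $m$ candidates, as specified in Lemma A.2. The policy's memory is its position in the current list. It starts at the pair minimizing $U+W$.

**Fallback planner ($\Xi=16$).** Let $b_t(s,a)=(1-\gamma)\lambda k+\gamma MW^\circ_{t+1}-W^\circ_t(s)\ge0$. With $Z_{T_0}=0$, compute

$$Z_t(s)=\min\Big\{1,\ \min_a\big[(1-\gamma)c+4(b_t+k)+\gamma M'Z_{t+1}\big]\Big\}.$$

Play the minimizing action while $Z_t(s)<1$. When $Z_t(s)=1$, switch permanently to a policy attaining $W^\circ$. This uses two memory states.

## 4 Theoretical Analysis

**Theorem 4.1.** *In the setting of Section 2, if $\mathrm P\neq\mathrm{NP}$, then for every $m\ge1$,*

$$\Delta_1(m)\asymp C\Big(\sqrt{H\varepsilon}\,\min\Big\{1,\frac H{m^2}\Big\}+H\varepsilon\,\min\Big\{1,\frac Hm\Big\}\Big).$$

*The upper bound is unconditional. For $m\le\sqrt H$ it is attained by (1).*

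**Theorem 4.2.** *In the same setting, if $\mathrm P\neq\mathrm{NP}$, then for every fixed $\Xi\ge1$ and $m\geq 1$,*

$$\Delta_\Xi(m)\gtrsim CH\varepsilon\min\{1,H/m\},$$

*with a constant independent of $\Xi$. Unconditionally, $\Delta_{16}(2)\lesssim CH\varepsilon$. Hence, if $\mathrm P\ne\mathrm{NP}$, then $\Delta_\Xi(m)\asymp CH\varepsilon$ for $\Xi\ge16$ and $2\le m\le H$.*

**Proposition 4.3.** *Fix $m$ and $\kappa\in(0,1]$, and replace $\mathbb D_C$ by $\mathbb D$ in the definition of $L$. If $\mathrm P\neq\mathrm{NP}$, then $\Delta_1(m)\gtrsim\sqrt{H\varepsilon}$ for $\varepsilon=\kappa/H$ and all $H\ge H_0(m,\kappa)$. This holds on instances where every ratio $\rho^{M'}_\pi/\rho_{\exp}$ is bounded above in terms of $m$ and $\kappa$.*

**Remark 4.1.** The lower bounds in the two theorems hold for the comparator used by Liu et al. (2023). In the hard instances, $\pi^*$ is deterministic and $\mathcal E(\pi^*)$ is arbitrarily close to $\varepsilon$. It is also the unique target-optimal policy for a hidden reward under which the expert is source-optimal. The running time of our algorithms is polynomial in $H$, $m$, $1/\varepsilon$ and $e^C$ as well.

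## 5 Hard Instances

### 5.1 Testing games

A *game* has the following ingredients:

- independent finite signals $x=(x_1,\dots,x_{n+1})$, with full-support laws $P=\prod P_t$ in the target and $Q=\prod Q_t$ in the source;
- entry probabilities $\alpha$ in the target and $\alpha'$ in the source;
- a toll $\tau(x_{n+1})>0$.

For an acceptance function $f(x)\in[0,1]$, define

$$\mathrm{cost}(f)=K_0+\mathbb E_P[\tau f],\qquad K_0=\mathrm{kl}(\alpha\|\alpha')+\alpha\sum_{t=1}^{n+1}\gamma^{3t-2}\,\mathbb D(P_t\|Q_t),$$

where $\mathrm{kl}$ is the Bernoulli divergence.

An *$m$-state test* starts from a fixed $\omega_0$ and updates $\omega_t=u_t(\omega_{t-1},x_t)\in[m]$ for $t\le n$. It then accepts or rejects as a function of $(\omega_n,x_{n+1})$.

**Definition 5.1.** *A game is $(\Xi,d)$-hard if there is a $\{0,1\}$-valued $f^*\not\equiv0$ with $\mathrm{cost}(f^*)=\kappa$, such that every mixture $f$ of $m$-state tests with $\mathrm{cost}(f)\le\Xi\kappa$ satisfies $\alpha'\mathbb E_Q[f^*-f]\ge d$.*

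### 5.2 Embedding a game in two MDPs

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For every $\delta>0$ there is an $R$ for which the following is NP-hard. The input is a bipartite graph with a map $\chi_e:[R]\to[R]$ on each edge $e=(v,w)$. A labeling $\ell$ satisfies $e$ if $\chi_e(\ell(v))=\ell(w)$. One must distinguish instances where some labeling satisfies every edge from those where none satisfies more than a $\delta$ fraction.

Let $J_t$ be the set of possible values of $(x_1,\dots,x_t)$. Our MDPs have absorbing states *goal*, *sink* and *crash*.

**Start.** There are two actions.

- *Direct*, which the expert takes, meets an obstacle in the target and leads to crash. In the source it leads to goal with probability $1-\iota$, and to crash otherwise.
- *Detour* leads to the register state $(0,\emptyset)$ with probability $\alpha$ in the target and $\alpha'$ in the source, and to sink otherwise.

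**Round $t=1,\dots,n$.**

1. At register state $(t-1,j^-)$, the environment draws $x_t$ and the left endpoint $v$ of a uniform edge. It moves to $(t,j,v)$, where $j=(j^-,x_t)\in J_t$.
2. The agent plays a label $\ell\in[R]$. The environment draws a uniform edge $e=(v,w)$ at $v$, and a uniform $z\in J_t^R$ conditioned on $z_{\chi_e(\ell)}=j$. It moves to $(t,w,z)$.
3. The agent plays any $j'\in J_t$ and moves to register state $(t,j')$.

**Decision.** From $(n,j)$ the environment draws $x_{n+1}$ and moves to the decision state $(j,x_{n+1})$. Rejecting leads to sink. Accepting leads to one of two toll states, and then to goal at time $T=3n+4$. The toll states are equally likely in the target. Their source probabilities are chosen so that accepting has $k=\tau(x_{n+1})/(\alpha\gamma^{3n+2})$.

For fixed parameters the instance has size polynomial in the graph, and it satisfies Assumption 1.

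A satisfying labeling lets a memoryless policy carry $j$ through every round. If no good labeling exists, each round erases essentially everything except the policy's own memory.

## 6 Conclusion and future work

For the clipped loss and known dynamics, the error term of DYNAIL has a computational origin. We have determined its optimal order for every memory size, assuming $\mathrm P\ne\mathrm{NP}$.

The results concern the source loss and say nothing about sample complexity. The hard instances have large parameter-dependent sizes, and the proof of Theorem 4.2 uses very large log-ratios between the dynamics. The optimal rates with clipped dynamics ratios, and for violation factors between 1 and 16, remain open.

## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

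M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

B. Eysenbach, S. Chaudhari, S. Asawa, S. Levine, and R. Salakhutdinov. Off-dynamics reinforcement learning: Training for transfer with domain classifiers. *ICLR*, 2021.

E. Fabes and N. Rivière. Singular integrals with mixed homogeneity. *Studia Mathematica*, 1966.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

Z. Liu, L. Liu, B. Wu, L. Li, X. Wang, B. Yuan, and P. Zhao. Dynamics adapted imitation learning. *TMLR*, 2023.

C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

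J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*, 2003.

J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. arXiv:1405.4733, 2014.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.

L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

L. Viano, Y.-T. Huang, P. Kamalaruban, A. Weller, and V. Cevher. Robust inverse reinforcement learning under transition dynamics mismatch. *NeurIPS*, 2021.

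M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Upper bounds

Truncation and numerical errors can be made exponentially small in polynomial time, and we omit them.

Fix a policy. For a history $h=(s_0,a_0,\dots,s_t)$, let $|h|=t$, and let $p_h$ and $q_h$ be its target and source probabilities. Call $h$ *lost* if $q_h>4p_h$ and no proper prefix has this property.

**Lemma A.1.** *Every policy satisfies $\|\rho^M_\pi-\rho^{M'}_\pi\|_1\le\sqrt{2H\mathcal E(\pi)}$. If $\mathcal E(\pi)\le\varepsilon$, then*

$$\sum_h\gamma^{|h|}(\sqrt{p_h}-\sqrt{q_h})^2\le H\kappa,\qquad\sum_{h\text{ lost}}\gamma^{|h|}q_h\le4\kappa .$$

*Proof.* Let $D_t$ be the KL divergence from the target law to the source law of histories of length $t$. The chain rule gives $D_t=\sum_{i<t}\mathbb E_M[k(s_i,a_i)]$. Therefore $(1-\gamma)\sum_t\gamma^tD_t=\gamma H\mathcal E(\pi)$.

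The first claim follows from data processing, convexity and Pinsker's inequality. The second follows from $\sum_{|h|=t}(\sqrt{p_h}-\sqrt{q_h})^2\le D_t$.

Let $p$ and $q$ be the target and source probabilities of being lost by time $t$. Then $q\ge4p$, so $q\le4(\sqrt q-\sqrt p)^2\le4D_t$. Summing with weights $(1-\gamma)\gamma^t$ gives the last claim. □

**Lemma A.2 (Pruning).** *Let $\mathcal Z\subset[0,1]\times\mathbb R$ be finite and $N\ge1$. There is a subset of at most $3N+1$ points that contains a minimizer of $W$ and has the following property. For $p,q\ge0$, restricting to it increases $\min(qU+pW)$ by at most*

$$\frac{2\big(\kappa p+9(\sqrt p-\sqrt q)^2\big)}{\sqrt\kappa\,N^2}\quad\text{if }q\le4p,\qquad\qquad \frac qN\quad\text{if }q>4p .$$

*Proof.* For $\ell\ge0$, let $z(\ell)=(U(\ell),W(\ell))$ minimize $\ell U+W$, with ties broken by smallest $U$. Then $z$ is piecewise constant and $U(\ell)$ is nonincreasing. Put

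$$\vartheta(\ell)=\frac{\ell-1}{\sqrt\kappa+|\ell-1|}\in(-1,1).$$

The level sets of $(\lfloor N\vartheta(\ell)\rfloor,\lfloor NU(\ell)\rfloor)$ form at most $3N$ intervals, each on one side of 1. From each interval keep the value of $z$ on the piece nearest to 1. Also keep $z(0)$.

Given $\ell$, there is a point $a$ in its interval, between 1 and $\ell$, with $z(a)$ kept. Since $z(a)$ is optimal at $a$, using it at $\ell$ loses at most

$$(\ell-a)\big(U(a)-U(\ell)\big)\le|\ell-a|/N .$$

The derivative $\vartheta'(\ell)=\sqrt\kappa/(\sqrt\kappa+|\ell-1|)^2$ decreases with $|\ell-1|$. Hence $|\ell-a|\le2(\kappa+(\ell-1)^2)/(\sqrt\kappa N)$.

Set $\ell=q/p$ and multiply by $p$. For $\ell\le4$, use $(\ell-1)^2\le9(\sqrt\ell-1)^2$. For $\ell>4$, use $|\ell-a|\le\ell$. The case $p=0$ follows by continuity. □

The convex hull of the candidates at $(t,s)$ is the hull of a union, over actions, of Minkowski sums of planar polygons. It has $O(|\mathcal A||\mathcal S|m)$ vertices, so pruning takes polynomial time.

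**Lemma A.3.** *Let $\pi^*\in\Pi_\varepsilon$. The two planners return policies with*

$$J(\pi)\le\mathbb E_{\rho^{M'}_{\pi^*}}[c]+\lambda\Xi\varepsilon+d .$$

*For the pruned planner with $3N+1\le m$, we have $\Xi=1$ and $d=20H\sqrt\kappa/N^2+4\kappa\min\{1,H/N\}$. For the fallback planner, $\Xi=16$ and $d=20\kappa$.*

*Proof.* All histories below are those of $\pi^*$.

*Pruned planner.* For $h$ ending in $s$ at time $t$, let $V_h=\min_{\Gamma_t(s)}(q_hU+p_hW)$. Averaging the candidates over the actions of $\pi^*$ gives

$$V_h\le\mathrm{err}_h+(1-\gamma)\,\mathbb E_{a\sim\pi^*}[q_hc+p_h\lambda k]+\gamma\sum_{h'\text{ child of }h}V_{h'},$$

where $\mathrm{err}_h$ is the error in Lemma A.2. Unrolling gives $J(\pi)\le J(\pi^*)+\sum_h\gamma^{|h|}\mathrm{err}_h$.

By Lemma A.1, histories with $q_h\le4p_h$ contribute at most $20H\sqrt\kappa/N^2$. The others satisfy $q_h\le4(\sqrt{q_h}-\sqrt{p_h})^2$, so they contribute at most $4H\kappa/N$.

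Alternatively, stop unrolling at lost histories. Every list contains a pair with $W=W^\circ_t(s)$, so there $V_h\le q_h+p_hW^\circ_t(s)$. This exceeds the remaining cost of $\pi^*$ by at most $q_h$. By Lemma A.1, the contribution $4H\kappa/N$ can therefore be replaced by $4\kappa$.

*Fallback planner.* Let $(U,W)$ be the costs-to-go of the policy when it arrives at $(t,s)$ without having switched. Put $X=W-W^\circ_t(s)\ge0$. We show by backward induction that

$$U+e^X-1\le Z_t(s).$$

If the policy switches, then $X=0$ and $U\le1=Z_t(s)$. Otherwise $b_t+k\le1/4$ and $X=b_t+\gamma MX'$, where $X'$ is the next value. The Donsker–Varadhan inequality gives $MX'\le k+\log M'e^{X'}$. Using concavity of $y^\gamma$, and $e^{X'}-1\le1$, we get

$$e^X\le e^{b_t+k}\big(1+\gamma M'(e^{X'}-1)\big)\le1+\gamma M'(e^{X'}-1)+4(b_t+k).$$

Adding $U=(1-\gamma)c+\gamma M'U'$ completes the induction.

To bound $Z_0$, follow $\pi^*$ in the source, and stop at cost 1 when the history is lost. Before stopping, $q_h\le4p_h$. In the target, telescoping gives $\mathbb E\sum_t\gamma^tb_t\le\lambda\varepsilon-\mathbb EW^\circ_0$, and also $\mathbb E\sum_t\gamma^tk\le\kappa$. Thus

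$$\mathbb EZ_0\le\mathbb E_{\rho^{M'}_{\pi^*}}[c]+16(\lambda\varepsilon-\mathbb EW_0^\circ+\kappa)+4\kappa .$$

The claim follows from $J(\pi)\le\mathbb E[Z_0+W^\circ_0]$ and $W^\circ_0\ge0$. □

*Proof of the upper bounds in Theorems 4.1 and 4.2.* Program (1) is convex in the occupancy. Solve it to small additive error, with $\mathcal E(\hat\pi)\le\varepsilon+\min\{\zeta,\varepsilon\}$. Applying Lemma A.1 and the Lipschitz property to $\hat\pi$ and to $\pi^*$ gives error at most $4C\sqrt\kappa$. This covers $m\le\max\{3,\sqrt H\}$.

In Algorithm 1, Lemma A.3 gives $\mathcal L(\pi_i;g_i,\lambda_i)\le L(\pi^*)+2Cd$ in every round. The function $\mathcal L$ is concave in $(g,\lambda)$ and linear under mixing of policies. After polynomially many rounds the average regret is at most $Cd$, so

$$L(\hat\pi)+2C\Lambda\big(\mathcal E(\hat\pi)-\Xi\varepsilon\big)_+\le L(\pi^*)+3Cd .$$

Since $0\le L\le2C$, the choice $\Lambda=(1+2d)/\zeta$ enforces the budget. For Theorem 4.1, take $N=\lfloor(m-1)/3\rfloor\ge m/6$. For Theorem 4.2, use the fallback planner. □

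### A.2 The reduction

Let $f_\pi(x)$ be the probability that $\pi$ takes the detour and accepts, when entry succeeds and the signals are set to $x$. This function is the same in both domains.

**Lemma A.4 (Erasure).** *If the Label Cover instance is satisfiable, every $\{0,1\}$-valued function of $x$ equals $f_\pi$ for a deterministic stationary policy. If its value is at most $\delta$, then for every $m$-memory policy there is a mixture $f$ of $m$-state tests with*

$$\|f_\pi-f\|_\infty\le n\sqrt{\delta\,m|J_n|\log(m|J_n|)} .$$

*Proof.* Given a satisfying labeling, play $\ell(v)$ in step 2 and $z_{\ell(w)}$ in step 3. The register then always holds the true signals.

For the second claim, it suffices to treat a deterministic policy that takes the detour. Call the pair (register value, memory) at a register state a *configuration*. At $(t,w,z)$, the policy defines a table $F_{w,z}:[m]\to J_t\times[m]$, which sends its current memory to the next configuration. The logarithm of the number of possible tables is at most $B_0=m\log(m|J_n|)$.

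For uniform $z$, let $I_{w,i}$ be the mutual information between $z_i$ and $F_{w,z}$. The coordinates of $z$ are independent, so $\sum_iI_{w,i}\le B_0$.

Fix the previous configuration and $x_t$. This fixes $j$, and makes the label played in step 2 a function $\ell(v)$. Label each $w$ at random, choosing $i$ with probability at least $I_{w,i}/B_0$. Soundness gives

$$\mathbb E_e\big[I_{w,\chi_e(\ell(v))}\big]\le\delta B_0 .$$

Conditioning on $z_i=j$ changes the law of $F_{w,z}$ by at most $|J_t|I_{w,i}$ in KL divergence. Let $\mathcal F_t$ be the law of $F_{w,z}$ when $w$ is the right endpoint of a uniform edge and $z$ is uniform. By Pinsker's and Jensen's inequalities, the actual table is within $\sqrt{\delta|J_n|B_0}$ of $\mathcal F_t$ in total variation. The law $\mathcal F_t$ depends on neither the previous configuration nor $x_t$.

Now draw independent tables $F_t\sim\mathcal F_t$ in advance. In round $t$, draw the step-3 memory $\omega_t$ from its actual conditional law, given the previous configuration, $x_t$, and that the table is $F_t$. Choose it arbitrarily if this event is null. Let the next configuration be $F_t(\omega_t)$.

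This changes each round by at most $\sqrt{\delta|J_n|B_0}$ in total variation. After fixing the tables and the auxiliary randomness, the new process is an $m$-state test. □

**Lemma A.5.** *Suppose a game with $3n+4\le H$ is $(\Xi',d)$-hard, where $\Xi'>\Xi\ge1$ and $d>0$. Then $\Delta_\Xi(m)\ge Cd/8$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* If $\pi$ takes the direct action with probability $\beta$, then

$$H\mathcal E(\pi)=\beta\log(1/\iota)+(1-\beta)K_0+\mathbb E_P[\tau f_\pi].$$

For small $\iota$ this is at least $\mathrm{cost}(f_\pi)$, with equality when $\beta=0$. Moreover, $\beta\to0$ as $\iota\to0$, uniformly over policies with $\mathcal E(\pi)\le\Xi'\varepsilon$. Below, $o(1)$ refers to $\iota,\delta\to0$ and is uniform over these policies and over the graph.

The expert's occupancy tends to mass $1-\gamma$ on the direct action and mass $\gamma$ on goal. The source occupancy of $\pi$ has mass $o(1)$ on the direct action and mass $y_\pi+o(1)$ on goal, where $y_\pi=\gamma^T\alpha'\mathbb E_Qf_\pi$. Since $\mathbb D_C$ is Lipschitz in both arguments, $L(\pi)=\psi(y_\pi)+o(1)$, with

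$$\psi(y)=C(1-y)+(1-\gamma)(1-e^{-C})+\max_{|g|\le C}\{gy-\gamma(e^g-1)\}.$$

For $y\le\gamma$ the maximizing $g$ is nonpositive, so $\psi$ has slope at most $-C$. Also $\gamma^T\ge\gamma^H\ge1/4$. Put $y^*=\gamma^T\alpha'\mathbb E_Qf^*$ and $\zeta=(\Xi'-\Xi)\varepsilon/4$. Lemma A.4 gives the following dichotomy.

- In a satisfiable instance, the stationary policy $\pi^*$ implementing $f^*$ has $\mathcal E(\pi^*)=\varepsilon$ and $L(\pi^*)=\psi(y^*)+o(1)$.
- In an instance of value at most $\delta$, every $m$-memory policy with $\mathcal E(\pi)\le\Xi\varepsilon+2\zeta$ is within $o(1)$ of a mixture of tests of cost at most $\Xi'\kappa$. Hence $L(\pi)\ge\psi(y^*)+Cd/4-o(1)$.

Fix $\iota$ and $\delta$ small enough. Any irrational transition probabilities belong to the game and do not depend on the graph. Both $L$ and $\mathcal E$ are continuous in them, uniformly over policies and graphs. We can therefore lower the tolls slightly, making $\pi^*$ strictly feasible, and then round to rationals while preserving the dichotomy.

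Run an algorithm with error at most $Cd/8$ for its polynomial time bound, and evaluate $L$ and $\mathcal E$ on its output. This decides Label Cover. □

For Remark 4.1, give reward $1$ to the direct action. Give reward $-1$ at crash and to every action inside the detour that $\pi^*$ does not take, and reward $0$ elsewhere. The direct action has value $1-\iota\gamma H>0$ in the source and $1-\gamma H<0$ in the target. The detour has optimal value $0$ in both.

### A.3 Testing with weak signals

Let $\varphi_u$ be the $N(0,u)$ density. We use the weak-type estimate for parabolic singular integrals (Fabes & Rivière, 1966; see also Stein, 1993, Chapter I). Let $F\in L^1\cap L^2(\mathbb R^2)$ be supported in a bounded time interval, and put $Y(s,\cdot)=\int_{-\infty}^s\varphi_{s-s'}*F(s',\cdot)\,ds'$. Then for all $\lambda>0$,

$$\big|\{(s,y):|\partial_y^2Y(s,y)|>\lambda\}\big|\lesssim\|F\|_1/\lambda . \tag{2}$$

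**Lemma A.6.** *Let $0<\sigma\le1$. Put $v_t=h:=\sigma^2/n$ for $t\le n$, and $v_{n+1}=8\sigma^2$. Let the independent signals $x_t$ have law $N(-v_t/2,v_t)$ under $P$ and $N(v_t/2,v_t)$ under $Q$. Every $m$-state test $f$ satisfies*

$$\mathrm{TV}(P,Q)-(\mathbb E_Qf-\mathbb E_Pf)\gtrsim\sigma\min\{1,n/m^2\}.$$

*Proof.* **Step 1: a heat equation for the lost information.** For a statistic with densities $p$ and $q$ under the two laws, define

$$G(y)=\int\min\{e^{y/2}p,\ e^{-y/2}q\}.$$

Let $\nu$ be the image of the measure $\sqrt{pq}$ under $\log(q/p)$. Then $G=\nu*e^{-|\cdot|/2}$, which gives the following facts.

- We have $G(0)=1-\mathrm{TV}$ and $(\tfrac14-\partial_y^2)G=\nu$.
- Passing to a function of the statistic can only increase $G$.
- Appending an independent signal of variance $u$ convolves $G$ and $\nu$ with $\phi_u:=e^{-u/8}\varphi_u$.

Let $G_t$ and $\nu_t$ correspond to $\omega_t$. Then $\nu_0=\delta_0$, and each $\nu_t$ consists of at most $m$ atoms. The functions $w_t=G_t-\phi_h*G_{t-1}$ are nonnegative, and

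$$G_t=\phi_{th}*G_0+\sum_{i\le t}\phi_{(t-i)h}*w_i . \tag{3}$$

Append the last signal and evaluate at zero. The left side of the lemma is at least

$$\sum_{i\le n}\int\phi_{8\sigma^2+(n-i)h}\,w_i\ \gtrsim\ \frac{\mathcal W}{\sigma},\qquad\text{where }\ \mathcal W=\sum_{i\le n}\int e^{-y^2/(16\sigma^2)}w_i(y)\,dy .$$

It remains to show that $\mathcal W\le c_0\sigma^2$, for a small universal $c_0$, implies $\mathcal W\gtrsim\sigma^2n/m^2$.

**Step 2: the log-likelihood ratio stays spread out.** For $\lfloor n/2\rfloor\le t<n$, consider the slab

$$\Omega_t=\big((t+\tfrac12)h,\ (t+1)h\big)\times[-\sigma,\sigma].$$

There are at least $n/2$ slabs, of equal area and total area at least $\sigma^3/2$. On each, $\sigma^2/2\le s\le\sigma^2$, so $\varphi_s(y)\ge1/(8\sigma)$.

Put $\tilde w_i=e^{ih/8}w_i\le2w_i$. Apply $(\tfrac14-\partial_y^2)\phi_{s-th}*{}$ to (3), and discard the nonnegative terms $\tfrac14\phi_{s-ih}*w_i$. On $\Omega_t$ this gives

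$$e^{s/8}\,\phi_{s-th}*\nu_t\ \ge\ \varphi_s-\sum_{i\le t}\varphi''_{s-ih}*\tilde w_i . \tag{4}$$

Split $\tilde w_i$ into a near part, supported on $[-2\sigma,2\sigma]$, and a far part.

For the far part, let $|y|\le\sigma$, $|y'|>2\sigma$ and $0<u\le\sigma^2$. Then $r=|y-y'|\ge\max\{\sigma,|y'|/2\}$, and so

$$|\varphi_u''(r)|\lesssim r^{-3}e^{-r^2/(4u)}\le\sigma^{-3}e^{-y'^2/(16\sigma^2)} .$$

The far parts thus contribute $O(\mathcal W/\sigma^3)$ to (4). This is at most $1/(32\sigma)$ when $c_0$ is small.

For the near parts, define $F(s,\cdot)=(2/h)\,\varphi_{s-ih}*\tilde w_i^{\mathrm{near}}$ for $s\in(ih,(i+\tfrac12)h)$ and $1\le i\le n$, and $F=0$ otherwise. Then $F$ is bounded and $\|F\|_1\lesssim\mathcal W$. On $\Omega_t$, the semigroup property gives

$$Y(s,\cdot)=\sum_{i\le t}\varphi_{s-ih}*\tilde w_i^{\mathrm{near}} .$$

By (2), the near contribution to (4) exceeds $1/(32\sigma)$ only on a set of area $O(\mathcal W\sigma)$. For small $c_0$, this is at most a quarter of the total area of the slabs.

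In at least half of the slabs, there is therefore a time $s$ at which (4) is at least $1/(16\sigma)$ on a set $E_t\subset[-\sigma,\sigma]$ of length at least $\sigma$. Since $\phi_h\ge\phi_u/2$ for $u\in[h/2,h]$, at least $n/4$ indices $t$ satisfy

$$\phi_h*\nu_t\gtrsim1/\sigma\quad\text{on }E_t . \tag{5}$$

**Step 3: compressing a spread-out ratio loses information.** Fix such a $t$. The atoms of $\nu_{t+1}$ cut $[-\sigma,\sigma]$ into at most $m+1$ intervals. On each such interval $(a,b)$,

$$w_{t+1}''=\tfrac14w_{t+1}+\phi_h*\nu_t\ge\phi_h*\nu_t .$$

The function $\xi(y)=(y-a)^2(b-y)^2/(b-a)^2$ vanishes to second order at both ends. It satisfies $\xi''\le2$ and $\xi\ge\tfrac14\operatorname{dist}(y,\{a,b\})^2$. Integrating by parts twice,

$$2\int_a^bw_{t+1}\ \ge\ \int_a^b\xi\,w_{t+1}''\ \ge\ \frac14\int_a^b\operatorname{dist}(y,\{a,b\})^2\,(\phi_h*\nu_t)(y)\,dy .$$

A subset of $E_t$ of length at least $\sigma/2$ lies at distance at least $\sigma/(4(m+1))$ from all the endpoints. By (5), $\int_{-\sigma}^\sigma w_{t+1}\gtrsim\sigma^2/m^2$. Summing over these indices gives $\mathcal W\gtrsim\sigma^2n/m^2$. □

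### A.4 Testing with no false acceptances

**Lemma A.7.** *Let $n$ be a perfect square, $q=4m$, $\varsigma=q\sqrt n$ and $\mu=nq^2/2$. Let $x_1,\dots,x_n$ be independent $\mathrm{Bin}(q^2,1/2)$ variables with partial sums $S_t$. Let $x_{n+1}=\theta$ be independent of them and uniform on the integers in $(\mu-4\varsigma,\ \mu+3\varsigma]$. If an $m$-state test never accepts when $S_n<\theta$, then*

$$\Pr(S_n\ge\theta\text{ and the test rejects})\ge\tfrac1{336}\min\{1,n/m\}.$$

*Proof.* Let $Y_t$ be the smallest sum among signal prefixes of length $t$ that lead to the current memory state. It takes at most $m$ values and satisfies $Y_t\le Y_{t-1}+x_t$. The test can accept only if $Y_n\ge\theta$.

Put $\bar Y_t=\max\{Y_t,S_t-\varsigma\}$. The gap $S_t-\bar Y_t$ is nondecreasing, with integer increments $e_t=\bar Y_{t-1}+x_t-\bar Y_t\ge0$. Define

$$\mathcal G=\{|S_n-\mu|\le3\varsigma\},\qquad D=\mathbb E[S_n-\bar Y_n],\qquad D_0=\mathbb E[(S_n-\bar Y_n)\mathbf 1_{\mathcal G}].$$

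Chebyshev's inequality gives $\Pr(\mathcal G^c)\le1/36$, so $D/\varsigma\le D_0/\varsigma+1/36$. Markov's inequality gives $\Pr(\bar Y_t\ne Y_t)\le D/\varsigma$.

A sum of $i$ signals is unimodal, with all atoms at most $1/(q\sqrt i)$. Shifting it by an integer $e\ge0$ changes its law by at most $e/(q\sqrt i)$ in total variation.

Consider the hybrids $\bar Y_i+x_{i+1}+\dots+x_t$ for $0\le i<t$. Consecutive hybrids differ by $e_i$, and $(\bar Y_i,e_i)$ is independent of the later signals. Therefore

$$\epsilon_t:=\mathrm{TV}(\bar Y_{t-1}+x_t,\ S_t)\le\sum_{i<t}\frac{\mathbb Ee_i}{q\sqrt{t-i}},\qquad\sum_{t\le n}\epsilon_t\le\frac{2nD}{\varsigma}.$$

If $e_t<\sqrt n$ and $\bar Y_t=Y_t$, then $\bar Y_{t-1}+x_t$ lies in a fixed set of at most $m\sqrt n$ integers. For $t\ge n/2$, the sum $S_t$ lies in this set with probability less than $1/2$. Hence

$$\Pr(e_t\ge\sqrt n,\ \mathcal G)\ge\tfrac12-\tfrac1{36}-D/\varsigma-\epsilon_t .$$

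Summing over the $n'\ge n/2$ such indices gives $D_0\ge n'\sqrt n\,(1/3-5D_0/\varsigma)$. It follows that

$$D_0\ge\min\{\varsigma/30,\ n^{3/2}/12\}\ge\frac{\varsigma}{48}\min\{1,n/m\}.$$

On $\mathcal G$, every integer in $(\bar Y_n,S_n]$ is a possible threshold at which the test must reject. The required probability is therefore at least $D_0/(7\varsigma)$. □

### A.5 Completing the lower bounds

For the two theorems, let $n$ be the largest perfect square with $3n+4\le H$. Then $n\ge H/28$.

*Proof of the lower bound in Theorem 4.2.* Fix $\Xi'>\Xi$, and let $Q$ be the law in Lemma A.7. Under $P$, keep the law of $\theta$ and let $x_t\sim\mathrm{Bin}(q^2,1/(1+B))$ for $t\le n$, where $B>1$ is chosen below. Then $P=QB^{-S_n}/Z$, where $Z=\mathbb E_QB^{-S_n}$.

Set $\alpha'=\kappa/4$. As $\alpha\to0$, $K_0$ tends to $-\log(1-\kappa/4)\le\kappa/3$. After fixing $B$, we may thus choose $\alpha$ with $K_0\le\kappa/2$.

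Take $f^*=\mathbf 1\{S_n\ge\theta\}$ and $\tau(\theta)=\tau_0ZB^\theta$, with $\tau_0$ chosen to make $\mathrm{cost}(f^*)=\kappa$. Since

$$\mathbb E_P[\tau f]=\tau_0\,\mathbb E_Q[B^{\theta-S_n}f],$$

we have $\tau_0\ge\kappa/2$. Any $f$ of cost at most $\Xi'\kappa$ then satisfies $\mathbb E_Q[f\,\mathbf 1\{S_n<\theta\}]\le2\Xi'/B$.

Let $q_{\min}$ be the smallest atom of $Q$, which does not depend on $B$. In a mixture of cost at most $\Xi'\kappa$, the tests that ever accept when $S_n<\theta$ have total weight at most $2\Xi'/(Bq_{\min})$. Choose $B$ so that this is at most $d_2/4$, where $d_2=\min\{1,n/m\}/336$.

Lemma A.7 applies to all the other tests, and gives $\mathbb E_Q[f^*-f]\ge d_2/2$. The game is thus $(\Xi',\kappa d_2/8)$-hard, and Lemma A.5 completes the proof. □

*Proof of the lower bound in Theorem 4.1.* The second term follows from Theorem 4.2. For the first, take $\alpha=\alpha'=1$ and the signals of Lemma A.6 with $\sigma=\sqrt\kappa/4$. Their total divergence is $9\sigma^2/2\le\kappa/2$.

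The test $\mathbf 1\{\sum_tx_t>0\}$ attains $\mathrm{TV}(P,Q)$. Its acceptance probabilities under both laws lie strictly between $1/3$ and $2/3$. Quantize the signals into finitely many intervals, finely enough that a function $f^*$ of the quantized signals approximates this test closely under both laws.

Quantization does not increase divergence, so $K_0\le\kappa/2$. A test on quantized signals is also a test on the original ones. Lemma A.6 therefore gives, for every mixture $f$ of $m$-state tests,

$$\mathbb E_Q[f^*-f]-\mathbb E_P[f^*-f]\ge d_1,\qquad\text{where }d_1\asymp\sqrt\kappa\min\{1,n/m^2\}.$$

Choose the constant toll that makes $\mathrm{cost}(f^*)=\kappa$. It satisfies $\kappa/2\le\tau\le3\kappa$. If $\mathrm{cost}(f)\le(1+d_1/4)\kappa$, then $\mathbb E_P[f-f^*]\le d_1/2$, and hence $\mathbb E_Q[f^*-f]\ge d_1/2$.

The game is $(1+d_1/4,\ d_1/2)$-hard, and Lemma A.5 applies with $\Xi=1$. □

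*Proof of Proposition 4.3.* Use the preceding game with $n=m^2$, so that $d_1\asymp\sqrt\kappa$. Let the expert now play uniformly at every state.

Since $\tau\le3\kappa$ for all $H$, the parameters $\delta$, $R$ and $\iota$ can be chosen in terms of $(m,\kappa)$ alone. The same is then true of the depth $T$ and the largest number of actions $A$. Comparing probabilities history by history gives $\rho^{M'}_\pi\le A^T\rho_{\exp}$.

Under every policy, the nonabsorbing states have occupancy at most $T/H$. Their contribution to $\mathbb D(\rho^{M'}_\pi\|\rho_{\exp})$ is therefore $O(T^2\log A/H)$ in absolute value.

As $H\to\infty$, the expert's masses on goal, sink and crash tend to $(3/4-\iota/2,\ 1/4,\ \iota/2)$. The policy's masses on goal and crash tend to $\mathbb E_Qf_\pi+\beta(1-\iota)$ and $\beta\iota$. Letting $H\to\infty$ and then $\iota\to0$, we obtain

$$\mathbb D(\rho^{M'}_\pi\|\rho_{\exp})=\mathrm{kl}(\mathbb E_Qf_\pi\,\|\,3/4)+o(1),$$

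uniformly over graphs and over policies with $\mathcal E(\pi)\le(1+d_1/4)\varepsilon$.

We have $\mathbb E_Qf^*<2/3$, and $\mathrm{kl}(\cdot\|3/4)$ has slope at most $-\log(3/2)$ on $[0,2/3]$. The dichotomy in Lemma A.5 thus holds for the unclipped loss with a gap of order $d_1$. This gives $\Delta_1(m)\gtrsim\sqrt\kappa$. □
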